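\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\tR}{\mathbb{R}}
\newcommand{\tE}{\mathbb{E}}
\newcommand{\tP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hel}{\mathrm{Hel}}

\begin{document}

\title{\bf Multiple Robustness at the Intra-subject Level in Causal Inference for Preprocessed Outcomes}
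\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal analyses of functional connectivity use outcomes derived from each subject's scan after artifacts have been regressed out. Existing estimators are multiply robust in their inter-subject models, but they need the intra-subject processing to be accurate. Wang, Nabi and Risk (2026) raised the question of whether the derived outcome can be made multiply robust as well. We answer it for a Gaussian, temporally white signal and a library of linear processing pipelines, an unknown one of which is correct for each subject. A multiply robust derived covariance exists if and only if the identity matrix is not a linear combination of the matrices $ff^\top$, where $f$ ranges over the time courses that some pipeline can fit. When this condition fails at a fixed scan length, no estimator of a causal effect converges faster than logarithmically in the number of subjects $n$. For growing scan lengths we define an index of the library by a convex program. If the index is large, root-$n$ inference is impossible. If it is small and the pipelines are separated, we construct a derived outcome that is asymptotically as good as the unobserved one, for Fisher-transformed correlations and all other analytic outcomes. The two conditions meet up to logarithmic factors. With $T$ frames and generic pipelines of $r$ regressors each, multiple robustness persists up to a sharp threshold of about $(T/r)^2$ pipelines, although pooling the regressors fails at $T/r$. In contrast, it is lost as soon as each scan may contain one motion spike at an unknown time.
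\end{abstract}

\section{Introduction}
\label{sec:intro}

Many biomedical outcomes are computed from a long series of measurements on each subject. Before the outcome is computed, the series is cleaned by a processing pipeline that is fitted to that subject. Random errors made at this stage average out over subjects. Systematic errors do not, and in a study with $n$ subjects they must be smaller than $n^{-1/2}$. This is a form of the incidental parameter problem \citep{neyman1948}.

Functional connectivity (FC) in resting-state functional magnetic resonance imaging is the leading example. Head motion contaminates the signal, and many pipelines for removing it are in use \citep{ciric2017}. They differ in their motion expansions, their tissue regressors and the frames that they censor, and the right amount of censoring is still debated \citep{mejia2026}. An investigator may believe that some pipeline on a long list is adequate for a given subject, without knowing which one. Choosing a pipeline from the data leaves a selection bias in every subject.

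Causal inference with derived outcomes was developed by \citet{qiu2023} and \citet{du2025}, and \citet{song2026} applied it to effective connectivity. \citet{wang2026} brought intra-subject processing into this framework. They assume that the processing function is learned from $T$ frames at a rate $T^{-\alpha_0}$ with $n^{1/2}T^{-2\alpha_0}\to0$, and they fit it by Super Learner \citep{vdl2007}. Their estimator of the natural direct effect is multiply robust in its inter-subject models only. The first problem that they leave open is the construction of derived outcomes that are themselves multiply robust.

Estimators that are consistent when any one of several candidate models is correct are known in the missing data literature \citep{han2013}. They work in effect by combining the candidates into one model \citep{li2020}. Within a subject, this means regressing on the regressors of all pipelines at once, which soon uses up the available frames. The classical unbiased quadratic estimators of variance likewise remove a single linear space \citep{rao1970,kline2020}. The closest precedent for what we need is \citet{hao2023}, who found quadratic variance estimators that are unbiased over a union of change-point models. On the negative side, \citet{comminges2021} found the cost of unlocated spikes for variance estimation in one sample. Corrections of arbitrary order for incidental parameter bias are available in likelihood models with a given set of fixed effects \citep{bonhomme2026,beyhum2026}. These results do not say when the bias from an unknown choice of model can be removed.

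We give three results on that question. First, we characterize the libraries that admit a multiply robust derived outcome, and we show that all other libraries force logarithmic rates at a fixed scan length (Theorems~\ref{thm:exist} and~\ref{thm:lower}). Second, for every library of separated pipelines, we show that one computable number decides, up to logarithmic factors, whether root-$n$ causal inference is possible (Corollary~\ref{cor:main}). This is the main result. In our model it replaces the sufficient rate condition of \citet{wang2026} by a condition that is also necessary. Third, we evaluate the criterion for generic libraries, where it has a sharp threshold, and for libraries that must locate motion from the data (Theorems~\ref{thm:generic} and~\ref{thm:spike}).

Several tools are borrowed. The lower bound uses moment matching and convex duality, as in \citet{cai2011} and \citet{polyanskiy2019}. Nonlinear outcomes are handled by inverting a bootstrap operator, as in \citet{hall1988} and \citet{koltchinskii2021}, here applied to an enlarged statistic. Pipelines are compared by pairwise tests in the manner of \citet{birge2006}. The main new step is to build one unbiased outcome per pipeline so that the outcomes nearly coincide whenever the data cannot tell the pipelines apart.

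Section~\ref{sec:model} sets out the model. Section~\ref{sec:mr} contains the characterization, the lower bound and the construction. Section~\ref{sec:simul} turns these into a criterion for inference on many outcomes, and Section~\ref{sec:appl} applies it to two kinds of library. Section~\ref{sec:disc} states the limitations. All proofs are in Section A of the Web Supplement.

\section{Causal Inference with a Library of Pipelines}
\label{sec:model}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\tP_n$ for the average over $n\ge3$ independent and identically distributed subjects. Symmetric matrices carry the inner product $\tr(BB')$. The positive constants $c$ and $C$ may change from line to line. They depend only on the fixed quantities $g,d,\sigma_\pm,c_0,\rho$ introduced below, and never on $n$, $T$, the number of regions, the number of outcomes or the number of pipelines.

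\subsection{The Hierarchical Model with Candidate Pipelines}

For each subject we observe confounders $W$, a treatment $A\in\{0,1\}$, a mediator $M$ such as mean head motion, nuisance time courses $H$, and a scan with $T$ frames. There are $J$ outcomes, each involving a fixed number $d$ of regions. When discussing one outcome we drop its index $j$, and we let $X\in\tR^{T\times d}$ hold the time courses of its regions.

\begin{definition}
(Library). A pipeline is a linear subspace of $\tR^T$, namely the span of its nuisance regressors. A library is a list of pipelines $L_1,\dots,L_K$, each a known measurable function of $H$. The orthogonal projection onto $L_k$ is $P_k$, and $r_k=\dim L_k$.
\end{definition}

Censoring a frame amounts to adding its indicator as a regressor. Adaptive learners such as best subset regression and regression trees correspond to large libraries, with one pipeline for each subset or partition.

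Fix $0<\sigma_-<\sigma_+$, and let $\cK$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\sigma_-,\sigma_+]$.

\begin{assumption}\label{as:model}
(One correct pipeline). Conditionally on $(W,A,M,H)$ and on latent variables $\Sigma\in\cK$ and $F\in\tR^{T\times d}$,
\[
X=F+E,\qquad \text{the rows of $E$ are independent } N(0,\Sigma).
\]
All columns of the artifact $F$ lie in $L_k$ for some unknown $k$.
\end{assumption}

The correct pipeline may differ between subjects and between outcomes. The size of $F$ is unrestricted, and so is the conditional law of $(\Sigma,F)$ given $(W,A,M,H)$.

\begin{assumption}\label{as:g}
(Outcome). The outcome is $Y=g(\Sigma)$, where $g$ is known, nonconstant and real analytic on the positive definite matrices.
\end{assumption}

\begin{example}
(Functional connectivity). For $d=2$, the function $g(\Sigma)=\operatorname{atanh}\{\Sigma_{12}/(\Sigma_{11}\Sigma_{22})^{1/2}\}$ gives the FC outcome of \citet{wang2026}. Covariances, and partial correlations within a fixed set of regions, are also covered.
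\end{example}

\subsection{Assumptions and Estimands}

Let $\pi(a\mid W)$ and $\pi(a\mid M,W)$ be the conditional probabilities of $A=a$.

\begin{assumption}\label{as:pos}
(Positivity). Both probabilities lie in $[c_0,1-c_0]$ for some $c_0>0$.
\end{assumption}

For $a,a'\in\{0,1\}$, the mediation functional is
\begin{equation}\label{eq:psi}
\psi(a,a')=\tE\big[\tE\{\tE(Y\mid A=a,M,W)\mid A=a',W\}\big]=\tE[\omega_{aa'}Y],
\quad
\omega_{aa'}=\frac{\mathbb I(A=a)\,\pi(a'\mid M,W)}{\pi(a\mid M,W)\,\pi(a'\mid W)} .
\end{equation}
Under consistency, conditional randomization and cross-world independence, as stated in Section 2.2 of \citet{wang2026}, it equals $\tE[Y(a,M(a'))]$. The natural direct effect is then $\tau=\psi(1,0)-\psi(0,0)$. When $M$ is constant, $\tau$ is the average treatment effect. Our results concern the functional \eqref{eq:psi}, so the causal assumptions enter only through its interpretation.

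For lower bounds we fix any law of $(W,A,M,H)$ that satisfies Assumption~\ref{as:pos}. We let $\cP$ be the set of all its extensions that satisfy Assumption~\ref{as:model}. The lower bounds therefore hold even when the treatment and mediator mechanisms are known.

\section{Multiply Robust Derived Outcomes}
\label{sec:mr}

Statements about a single subject are conditional on $(W,A,M,H,\Sigma,F)$.

\subsection{Existence}

\begin{definition}
(Multiply robust derived outcome). A statistic $\hat Y(X,H)$ is multiply robust for $g$ if it is integrable with mean $g(\Sigma)$ for every $\Sigma\in\cK$, every $k$, and every $F$ with columns in $L_k$.
\end{definition}

We ask for unbiasedness because it is what makes an average over subjects consistent when $T$ does not grow. Call a symmetric $T\times T$ matrix $Q$ with $\tr Q=1$ a \emph{filter}. For any filter,
\begin{equation}\label{eq:quad}
\tE[X^\top QX]=\Sigma+F^\top QF .
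\end{equation}
Nuisance regression removes the last term by arranging $QP_k=0$. It is enough to have $P_kQP_k=0$, which is a much weaker requirement when $Q$ may be indefinite. The first theorem shows that nonlinear statistics can do no more. Let
\[
\cS=\operatorname{span}\{ff^\top: f\in L_1\cup\dots\cup L_K\}.
\]

\begin{thm}\label{thm:exist}
(Existence). Let Assumptions~\ref{as:model} and~\ref{as:g} hold.\\
(i). If $I\notin\cS$, let $R$ be the projection of $I$ onto $\cS^\perp$ and put $Q^*=R/\|R\|^2$. Then $Q^*$ is a filter with $P_kQ^*P_k=0$ for all $k$, and $X^\top Q^*X$ is multiply robust for $\Sigma$.\\
(ii). If $I\in\cS$, no statistic is multiply robust for $g$.
\end{thm}

The proof is in Section~\ref{app:exist}.

\begin{example}\label{ex:two}
(Two pipelines). For $K=2$, the symmetric part of $(I-P_1)(I-P_2)$, divided by its trace, is a suitable filter whenever that trace is positive. The derived covariance is then a cross-product of the residuals from the two pipelines. It is unbiased if either pipeline is correct, even when $L_1+L_2=\tR^T$.
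\end{example}

\begin{example}\label{ex:tree}
(Step functions). Order the $T\ge3$ frames by one motion parameter, and take all step functions whose steps contain at least two frames. For $d=1$ and cyclic indices, $T^{-1}\sum_t(X_t-X_{t-1})(X_t-X_{t+1})$ is multiply robust for the variance. This is an estimator of \citet{hao2023}. If a step may contain a single frame, then $\cS$ contains every diagonal matrix, and no multiply robust outcome exists.
\end{example}

\subsection{An Index of the Library and a Lower Bound}

With finitely many subjects, the bias need only be small compared with $n^{-1/2}$. The following index measures how well this can be achieved.

\begin{definition}\label{def:index}
(Robustness index). Let $\beta(Q)=\max_k\|P_kQP_k\|$. The index of the library is
\[
\Lambda_n=\min\big\{\sqrt n\,\beta(Q)+\|Q\|:\ Q=Q^\top,\ \tr Q=1\big\}.
\]
\end{definition}

This is a second-order cone program. It depends on the subject only through $H$, so it can be solved without looking at the scan. If $I\notin\cS$, then $\Lambda_n\le\|Q^*\|$ for all $n$. If all $r_k\le r$, the filter $I/T$ gives
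\begin{equation}\label{eq:trivial}
\Lambda_n\le \sqrt{nr}/T+T^{-1/2}.
\end{equation}

\begin{thm}\label{thm:lower}
(Lower bound). Under Assumptions~\ref{as:model}--\ref{as:pos}, for every library, every $T$ and every $n\ge3$,
\[
\inf_{\hat\tau}\ \sup_{\tP\in\cP}\ \tP\Big(|\hat\tau-\tau|\ge \frac{c\,\tE[\Lambda_n]}{\sqrt n\,\log^2 n}\Big)\ge\frac13 .
\]
The infimum is over all functions of the complete data of all $n$ subjects.
\end{thm}

In particular, the bound applies to procedures that share information across subjects during processing. At a fixed scan length it gives a dichotomy.

\begin{corollary}\label{cor:dich}
(Fixed scan length). Fix $T$ and a library common to all subjects. If $I\notin\cS$, $g$ is linear and $\tE\|F\|^2<\infty$, then $\tP_n[(\omega_{10}-\omega_{00})g(X^\top Q^*X)]$ is unbiased for $\tau$ with variance $O(1/n)$. If $I\in\cS$, then for any $g$ as in Assumption~\ref{as:g}, no estimator of $\tau$ has error $o_\tP(1/\log^2n)$ uniformly over $\cP$.
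\end{corollary}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:dich} are proved in Section~\ref{app:lower}.

\subsection{Construction of the Derived Outcome}

The statistic $g(X^\top QX)$ does not attain the lower bound. Nonlinearity of $g$ creates a bias, and both the term $F^\top QF$ in \eqref{eq:quad} and the variance grow with the artifact. We treat the nonlinearity first.

A real analytic function on a neighbourhood of a compact convex body can be approximated uniformly on the body by polynomials of degree $m$, with error at most $Ce^{-cm}$ \citep{siciak1962}. Let $g_m$ be such an approximation of $g$ on $\cK$. The law of $X^\top QX$ depends on $QF$, so we adjoin $QX$ to the statistic. For a polynomial $h(S,Z)$ in a symmetric $d\times d$ matrix $S$ and a $T\times d$ matrix $Z$, define
\begin{equation}\label{eq:T}
(\cT_Qh)(\Sigma,Z)=\tE\,h\big(Z^\top E+E^\top Z+E^\top QE,\ Z+QE\big),
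\end{equation}
where the rows of $E$ are independent $N(0,\Sigma)$. We regard $g_m$ as a polynomial that does not involve $Z$.

\begin{lemma}\label{lem:poly}
If $Q$ is a filter with $\|Q\|\le c\,m^{-4}$, the series $h_Q=\sum_{i\ge0}(\Id-\cT_Q)^ig_m$ converges to a polynomial. For every $\Sigma\in\cK$ and every $F$ with $F^\top QF=0$,
\[
\tE\,h_Q(X^\top QX,\,QX)=g_m(\Sigma).
\]
\end{lemma}

Thus any library with a small $\|Q^*\|$ admits an FC outcome whose bias is exponentially small in $\|Q^*\|^{-1/4}$, under all of its pipelines at once. For linear $g$ we take $h_Q=g_m=g$, and no bound on $\|Q\|$ is needed.

To allow $\beta(Q)>0$ and artifacts of any size, we need to recognize the correct pipeline when the artifact is large.

\begin{assumption}\label{as:sep}
(Separation). Each $r_k\le T/3$, and $\|P_kP_{k'}\|_\op\le\rho$ for all $k\ne k'$, where $\rho<1$ is fixed.
\end{assumption}

Regressors shared by all pipelines can be projected out beforehand. This leaves a model of the same form with a smaller $T$, to which the assumption is then applied.

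Let $\ell=\log(nKJ)$. Take $m=\lceil C\ell\rceil$, with $C$ large enough that $|g_m-g|\le n^{-2}$ on $\cK$. Given a filter $Q$, write $v=\|Q\|$ and $\beta=\beta(Q)$. The derived outcome is computed in three steps, where $C_0$ and $C_1$ are sufficiently large constants.

\emph{Step 1: one outcome for each pipeline.} Put
\[
Q_k=Q-P_kQP_k+\frac{\tr(P_kQ)}{T-r_k}(I-P_k),\qquad
X_k=\begin{cases}X,&\|Q_kP_kX\|\le C_0v\sqrt\ell,\\ (I-P_k)X,&\text{otherwise,}\end{cases}
\]
and let $\hat Y_k=h_{Q_k}(X_k^\top Q_kX_k,\,Q_kX_k)$. The fitted artifact is thus subtracted only when it is large.

\emph{Step 2: pairwise comparisons.} For $k\ne k'$, let
\[
N_{kk'}=\beta^{-1}|Q_{k'}-Q_k|+v^{-2}\big(P_kQ_k^2P_k+P_{k'}Q_{k'}^2P_{k'}\big).
\]
Here $|B|=(B^2)^{1/2}$, and the first term is omitted if $\beta=0$. Let $O_{kk'}$ be the linear map that is the identity on $L_k$ and vanishes on $L_{k'}$ and on $(L_k+L_{k'})^\perp$. Let $P^\perp_{kk'}$ be the orthogonal projection onto the last space. Define
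\[
\tilde N_{kk'}=O_{kk'}^\top N_{kk'}O_{kk'},\qquad
G_{kk'}=\tilde N_{kk'}-\frac{\tr\tilde N_{kk'}}{\tr P^\perp_{kk'}}\,P^\perp_{kk'} .
\]
A large value of $\tr(X^\top G_{kk'}X)$ is evidence for pipeline $k$ against pipeline $k'$.

\emph{Step 3: selection.} Let $\hat k$ minimize $\max_{k\ne k'}\tr(X^\top G_{kk'}X)$ over $k'$, with $\hat k=1$ if $K=1$. The derived outcome $\hat Y$ is $\hat Y_{\hat k}$, truncated to have absolute value at most $1+\max_\cK|g|+C_1\ell^6v$.

\begin{thm}\label{thm:upper}
(Accuracy of the derived outcome). Let Assumptions~\ref{as:model}, \ref{as:g} and~\ref{as:sep} hold. Suppose that $g$ is linear or that $\ell^6v\le c$. Then, whichever pipeline is correct and however large the artifact is,
\[
|\tE\hat Y-g(\Sigma)|\le C\ell^5\beta+C(1+\ell^6v)n^{-2},\qquad
\tP\big(|\hat Y-g(\Sigma)|>C\ell^6v+n^{-2}\big)\le(nJ)^{-4}.
\]
\end{thm}

Lemma~\ref{lem:poly} and Theorem~\ref{thm:upper} are proved in Section~\ref{app:upper}. The selected pipeline may well be wrong. The proof shows that with high probability a wrong selection changes the outcome by at most $C\ell^5\beta$.

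\section{Simultaneous Inference}
\label{sec:simul}

For each subject and each outcome $j$, compute $\hat Y_j$ from a filter that attains $\Lambda_n$. We insert it in the multiply robust mediation estimator of \citet{tchetgen2012}, in the form used by \citet{wang2026}:
\[
\hat\psi_j(a,a')=\tP_n\Big[\hat\omega_{aa'}\{\hat Y_j-\hat b_j(M,a,W)\}+\frac{\mathbb I(A=a')}{\hat\pi(a'\mid W)}\{\hat b_j(M,a,W)-\tilde b_j(W)\}+\tilde b_j(W)\Big].
\]
Here $\hat b_j$ and $\tilde b_j$ estimate the two nested regressions in \eqref{eq:psi}. All inter-subject functions are cross-fitted over a fixed number of folds. Let $\hat\psi_j^{\,\mathrm{or}}(a,a')$ be the infeasible oracle estimator that uses the same fitted functions, with $Y_j$ in place of $\hat Y_j$.

\begin{thm}\label{thm:oracle}
(Comparison with the oracle). Let Assumptions~\ref{as:model}--\ref{as:sep} hold, and let the fitted weights $\hat\omega_{aa'}$ be uniformly bounded. Suppose that $\Lambda_n\le\bar\Lambda$ almost surely, and that $g$ is linear or $\ell^6\bar\Lambda\le c$. Then, uniformly over the model,
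\[
\max_{j\le J}\ \sqrt n\,\big|\hat\psi_j(a,a')-\hat\psi_j^{\,\mathrm{or}}(a,a')\big|=O_\tP\Big\{(\ell^6\bar\Lambda+n^{-1})\sqrt{\log(2J)}\Big\}.
\]
\end{thm}

Together with the lower bound, this gives the main result.

\begin{corollary}\label{cor:main}
(Criterion for root-$n$ inference). Let Assumptions~\ref{as:model}--\ref{as:sep} hold, with bounded fitted weights. The scan length, the library and $J$ may depend on $n$, with $\log J=o(n)$. Suppose that $\Lambda_n$ lies almost surely between two fixed positive multiples of a deterministic sequence $\lambda_n$.\\
(i). If $\lambda_n\log^7(nKJ)\to0$, then $\max_j\sqrt n\,|\hat\psi_j-\hat\psi_j^{\,\mathrm{or}}|=o_\tP\{1/\sqrt{\log(2J)}\}$.\\
(ii). If $\lambda_n/\log^2n\to\infty$, then no estimator of the natural direct effect on any one outcome is root-$n$ consistent uniformly over $\cP$.
\end{corollary}

Both results are proved in Section~\ref{app:oracle}. In case (i), $\hat\psi_j$ inherits any asymptotically linear expansion of the oracle estimator. Under the usual product rate conditions on the inter-subject models, it therefore has the efficient influence function for observed $Y_j$. The remainder is also of the order allowed by Gaussian approximation for maxima \citep{chernozhukov2013}, on which the step-down procedure of \citet{wang2026} rests. For covariance outcomes no smallness condition is needed. Theorems~\ref{thm:lower} and~\ref{thm:oracle}, together with the parametric lower bound, then identify the minimax rate over $\cP$ as $(1+\lambda_n)/\sqrt n$ up to powers of $\ell$.

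\section{Applications}
\label{sec:appl}

A pipeline with $r$ regressors is fitted with mean squared error of order $r/T$. The rate condition of \citet{wang2026} then asks for $T\gg r\sqrt n$. By \eqref{eq:trivial}, $T\gg\sqrt{nr}$ suffices for every separated library, up to powers of $\ell$. We now show that far shorter scans can suffice, and that for some libraries they cannot.

\subsection{Generic Pipelines}

Pooling $K$ generic pipelines leaves no degrees of freedom once $K\ge T/r$. The equations $P_kQP_k=0$ impose only $r(r+1)/2$ constraints per pipeline on $T(T+1)/2$ unknowns. For $r=1$ this is the linear system of ellipsoid fitting \citep{saunderson2012}, without the positivity constraint. The next theorem shows that the count of constraints gives the exact threshold, and it bounds the index on both sides.

\begin{thm}\label{thm:generic}
(Sharp threshold). Fix $\epsilon\in(0,1/2)$. Let $L_1,\dots,L_K$ be independent, uniformly distributed subspaces of dimension $r\le T^{1/2-\epsilon}$, with $\log K=o(T)$. Put
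\[
\alpha=\frac{K\,r(r+1)}{T(T+1)} .
\]
As $T\to\infty$, Assumption~\ref{as:sep} holds with $\rho=1/2$ with probability tending to one. Moreover:\\
(i). If $\alpha\le1-\epsilon$, then $I\notin\cS$ with probability tending to one, and
\[
\sup_n\Lambda_n^2\le\|Q^*\|^2=O_\tP(1/T+Kr/T^2)=O_\tP(1/r).
\]
(ii). If $\alpha\ge1+\epsilon$, there is a constant $C_\epsilon$ such that, with probability tending to one, $I\in\cS$ and
\[
\frac{\sqrt{nr}}{T(\log T)^{C_\epsilon}}\le\Lambda_n\le\frac{\sqrt{nr}}T+\frac1{\sqrt T}\qquad\text{for all }n.
\]
\end{thm}

The proof is in Section~\ref{app:generic}. To interpret it, suppose that one such library serves all subjects, that $r$ grows as a power of $T$, and that $K$ and $J$ grow polynomially. Below the threshold, inference on FC is asymptotically as good as the oracle for every $n$ up to $\exp(r^{1/15})$. Above it, root-$n$ inference is possible only for $n\lesssim T^2/r$, up to logarithmic factors. Enlarging the library by an arbitrarily small fixed percentage can thus reduce the admissible number of subjects from superpolynomial to less than quadratic in $T$. For $T=600$ and $r=12$, sizes used in the simulations of \citet{wang2026}, pooling has room for $49$ pipelines, while $\alpha=1$ corresponds to about $2300$.

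\subsection{Motion at Unknown Times}

Suppose that the scan is divided into $K=T/r\ge3$ windows, and that one unknown window contains an arbitrary artifact. Then $\sum_kP_k=I$, so every filter satisfies $1=\sum_k\tr(P_kQ)\le K\sqrt r\,\beta(Q)$. Since also $\|Q\|\ge T^{-1/2}$, equality holds in \eqref{eq:trivial}. Mutually orthogonal pipelines are therefore the worst case, and the boundary for root-$n$ inference is $T\approx\sqrt{nr}$.

Scattered spikes cost more than one episode with the same number of frames.

\begin{thm}\label{thm:spike}
(Unlocated spikes). Let Assumptions~\ref{as:model}--\ref{as:pos} hold, and let $1\le s\le T$. Suppose that every vector with at most $s$ nonzero coordinates lies in some pipeline. Then
\[
\inf_{\hat\tau}\ \sup_{\tP\in\cP}\ \tP\Big(|\hat\tau-\tau|\ge\frac{c\,s}{T\log^2(ns)}\Big)\ge\frac13 .
\]
\end{thm}

The proof is in Section~\ref{app:lower}. The hypothesis holds for data-driven censoring of $s$ frames. It also holds for regression trees with $2s+1$ leaves and no minimum leaf size, grown on a motion parameter without ties. Least squares over either library has in-sample mean squared error $O(s\log T/T)$. With this error, the rate condition of \citet{wang2026} reads $\sqrt n\,s\log T/T\to0$. Theorem~\ref{thm:spike} shows that it is necessary up to logarithmic factors, whatever estimator is used. If instead the affected frames are known from $H$, they form a single pipeline, and censoring them costs only degrees of freedom.

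\section{Discussion}
\label{sec:disc}

Whether a derived outcome can be multiply robust depends on the geometry of the candidate pipelines, and the index $\Lambda_n$ summarizes the relevant part of that geometry. The rate at which the artifact can be learned does not determine the answer. Two generic libraries on opposite sides of the threshold in Theorem~\ref{thm:generic} have the same learning rate, but they support very different numbers of subjects.

The results have several limitations. First, the positive results for nonlinear outcomes assume a Gaussian signal that is temporally white, or that has been whitened by a known filter. The lower bounds carry over to every larger model. Identity \eqref{eq:quad} needs only uncorrelated frames. It extends to stationary signals that are uncorrelated beyond lag $p$, provided that each of the first $p$ off-diagonals of $Q$ sums to zero. We have not proved an analogue of Theorem~\ref{thm:upper} under unknown autocorrelation.

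Second, one pipeline must be exactly correct for all $d$ regions of an outcome. Third, Theorem~\ref{thm:upper} uses separation, and we do not know the right criterion for libraries with arbitrary overlaps. Finally, the powers of $\ell$ have not been optimized, and we make no claim about computing time or finite-sample performance for nonlinear outcomes. The covariance outcome $X^\top Q^*X$ requires only one least squares projection per subject, so it is the natural starting point for empirical work.

\begin{thebibliography}{99}
\small
\bibitem[Beyhum et al.(2026)]{beyhum2026} Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem[Birg\'e(2006)]{birge2006} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
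\bibitem[Bonhomme et al.(2026)]{bonhomme2026} Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Cai and Low(2011)]{cai2011} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Chernozhukov et al.(2013)]{chernozhukov2013} Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\bibitem[Ciric et al.(2017)]{ciric2017} Ciric, R., Wolf, D. H., Power, J. D. et al. (2017). Benchmarking of participant-level confound regression strategies for the control of motion artifact in studies of functional connectivity. \emph{NeuroImage} 154, 174--187.
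\bibitem[Comminges et al.(2021)]{comminges2021} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49, 1347--1377.
\bibitem[Du et al.(2025)]{du2025} Du, J.-H., Zeng, Z., Kennedy, E. H., Wasserman, L. and Roeder, K. (2025). Causal inference for genomic data with multiple heterogeneous outcomes. \emph{J. Amer. Statist. Assoc.} 120, 2484--2497.
\bibitem[Hall and Martin(1988)]{hall1988} Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
\bibitem[Han and Wang(2013)]{han2013} Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.
\bibitem[Hao et al.(2023)]{hao2023} Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. \emph{Electron. J. Stat.} 17, 3811--3853.
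\bibitem[Kline et al.(2020)]{kline2020} Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\bibitem[Koltchinskii(2021)]{koltchinskii2021} Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23, 765--843.
\bibitem[Li et al.(2020)]{li2020} Li, W., Gu, Y. and Liu, L. (2020). Demystifying a class of multiply robust estimators. \emph{Biometrika} 107, 919--933.
\bibitem[Meckes(2019)]{meckes2019} Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Mejia et al.(2026)]{mejia2026} Mejia, A., Hwang, J., Pham, D., Noble, S., Satterthwaite, T. D., Nichols, T. E. and Yeo, B. T. T. (2026). Excessive data censoring in fMRI undermines individual precision and weakens brain-behavior associations. arXiv:2603.07380.
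\bibitem[Neyman and Scott(1948)]{neyman1948} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Qiu et al.(2023)]{qiu2023} Qiu, Y., Sun, J. and Zhou, X.-H. (2023). Unveiling the unobservable: causal inference on multiple derived outcomes. \emph{J. Amer. Statist. Assoc.}, published online.
\bibitem[Rao(1970)]{rao1970} Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65, 161--172.
\bibitem[Saunderson et al.(2012)]{saunderson2012} Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33, 1395--1416.
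\bibitem[Siciak(1962)]{siciak1962} Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. \emph{Trans. Amer. Math. Soc.} 105, 322--357.
\bibitem[Song et al.(2026)]{song2026} Song, H., Eloyan, A. and Lee, Y. (2026). Causal inference for unobservable multivariate outcomes, with applications to brain effective connectivity. arXiv:2604.00390.
\bibitem[Tchetgen Tchetgen and Shpitser(2012)]{tchetgen2012} Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Ann. Statist.} 40, 1816--1845.
\bibitem[Tropp(2012)]{tropp2012} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[van der Laan et al.(2007)]{vdl2007} van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. \emph{Stat. Appl. Genet. Mol. Biol.} 6, Article 25.
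\bibitem[Wang et al.(2026)]{wang2026} Wang, Z., Nabi, R. and Risk, B. B. (2026). Causal inference for preprocessed outcomes with an application to functional connectivity. arXiv:2602.02240.
\end{thebibliography}

\newpage
\appendix
\noindent{\bf\LARGE Web Supplement}

\section{Derivations and Proofs}

\subsection{Existence of multiply robust outcomes}
\label{app:exist}

\textbf{Proof of Theorem~\ref{thm:exist}.}
(i). We have $\tr R=\langle R,I\rangle=\|R\|^2>0$, so $Q^*$ is a filter. Since $Q^*\perp\cS$, the form $f^\top Q^*f$ vanishes on each $L_k$. Polarization gives $P_kQ^*P_k=0$, and \eqref{eq:quad} gives the claim.

(ii). Suppose that $\hat Y$ is multiply robust. Fix $\Sigma$ in the interior of $\cK$ and $e\in\tR^d$. For $f\in\tR^T$ and small $t$, let $u(f,t)$ be the mean of $\hat Y$ when the artifact is $fe^\top$ and the covariance is $\Sigma+tee^\top$. Near $(0,0)$, the Gaussian density and each of its derivatives in $(f,t)$ are bounded by a multiple of the density with artifact $0$ and covariance $\sigma_+I$. Since $\hat Y$ is integrable under that density, $u$ is smooth, and it inherits the heat equation $\partial_tu=\frac12\Delta_fu$.

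Let $B$ be the Hessian of $u(\cdot,0)$ at $0$. Because $u(\cdot,0)$ is constant on each $L_k$, we have $f^\top Bf=0$ there. Hence $B\perp\cS$, and $I\in\cS$ gives $\tr B=0$. It follows that
\[
\partial_t\,g(\Sigma+tee^\top)\big|_{t=0}=\partial_tu(0,0)=\tfrac12\tr B=0 .
\]
The matrices $ee^\top$ span all symmetric matrices, so $g$ is constant on $\cK$. By analyticity this contradicts Assumption~\ref{as:g}. \qed

\subsection{Lower bounds}
\label{app:lower}

\textbf{A submodel.} Since $g$ is not constant, there are $\Sigma_0$ in the interior of $\cK$ and $e$ with $e^\top\Sigma_0^{-1}e=1$ such that $\gamma(t)=g(\Sigma_0+tee^\top)$ has $\gamma'(0)\ne0$. Changing the sign of $g$ if necessary, assume that $\gamma'(0)>0$. Fix $t_0\in(0,1/4]$ with two properties. First, $\Sigma_0+tee^\top\in\cK$ for $0\le t\le t_0$. Second, $\gamma$ is holomorphic near the complex disc $|t|\le4t_0$, and $|\gamma'(t)-\gamma'(0)|\le\gamma'(0)/2$ on that disc.

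Take $\Sigma=\Sigma_0+tee^\top$ and $F=fe^\top$. Let all other regions be independent noise with variance $\sigma_+$. Then
\[
y=X\Sigma_0^{-1}e\sim N\big(f,(1+t)I\big).
\]
The matrix $X-ye^\top$ is independent of $y$, and its law does not depend on $(t,f)$. It therefore suffices to compare laws of $y$. We write $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For an integer $m\ge1$, put
\[
\varepsilon=\frac{t_0}{4m^2},\qquad \eta=\frac{2m^2\,2^{-m}}{t_0}.
\]

\begin{lemma}\label{lem:priors}
Let $\eta\le1/4$ and $0<\theta\le T^{-1/2}$. Suppose that $\theta I=\sum_ia_iB_i+R$, where the $B_i$ are positive semidefinite, $\|B_i\|=1$ and $\sum_i|a_i|\le1$. Then there are probability laws $\Pi^+$ and $\Pi^-$ of $(t,f)$ with the following properties.\\
(i). Almost surely, $0\le t\le t_0\theta$, and $f$ is zero or lies in the range of some $B_i$.\\
(ii). The two induced laws of $y$ are within Hellinger distance $\varepsilon(\|R\|+2\eta)$.\\
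(iii). For every $t'\in[0,t_0]$, $\int\gamma(t'+t)\,d(\Pi^+-\Pi^-)\ge\varepsilon\theta\gamma'(0)/4$.
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:priors}.}
Markov's polynomial inequality states that $|p'(0)|\le(2m^2/t_0)\max_{[0,t_0]}|p|$ for polynomials $p$ of degree at most $m$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,t_0]$, of total variation at most $2m^2/t_0$, such that $\int p\,d\nu=p'(0)$ for these polynomials. In particular, $\nu$ has total mass zero.

Let $\phi$ take values in a Banach space and be holomorphic near the disc $|u|\le2t_0$. Cauchy's bound on its Taylor coefficients of order above $m$ gives
\begin{equation}\label{eq:nu}
\Big\|\int\phi\,d\nu-\phi'(0)\Big\|\le\eta\max_{|u|\le2t_0}\|\phi(u)-\phi(0)\| .
\end{equation}

For symmetric $B$ with $\|B\|\le1$, let $\phi_B(u)$ be the likelihood ratio of $N(0,I+uB)$ to $N(0,I)$. Its formula extends holomorphically to complex $|u|<1$. A Gaussian integral in the eigenbasis of $B$ shows that, under $N(0,I)$,
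\[
\tE|\phi_B(u)-1|^2=\det(I-|u|^2B^2)^{-1/2}-1\le(1-|u|^2)^{-1/2}-1 .
\]
Thus $\phi_B$ is holomorphic with values in $L^2(N(0,I))$, and the maximum in \eqref{eq:nu} is at most $1$. The derivative $\phi_B'(0)=(y^\top By-\tr B)/2$ is linear in $B$, and its $L^2$ norm is $\|B\|/\sqrt2$.

Define a signed measure on pairs $(t,f)$ by
\[
\mu=\int\Big\{\delta_{u\theta}\otimes\delta_0-\sum_ia_i\,\delta_0\otimes N(0,uB_i)\Big\}\,\nu(du).
\]
It has total mass zero and total variation at most $1/\varepsilon$. Its Jordan parts $\mu^\pm$ therefore have the same mass, which is at most $1/(2\varepsilon)$. Let $\Pi^\pm$ be $\varepsilon\mu^\pm$, with the remaining probability placed at $(0,0)$. Property (i) is immediate.

The densities $p^\pm$ of $y$ with respect to $N(0,I)$ are at least $1/2$, and
\[
p^+-p^-=\varepsilon\int\Big\{\phi_{\theta I}-\sum_ia_i\phi_{B_i}\Big\}\,d\nu .
\]
We have $\|\theta I\|\le1$. By \eqref{eq:nu} and linearity of the derivative, the integral is within $2\eta$ of $(y^\top Ry-\tr R)/2$ in $L^2$. The Hellinger distance is at most $\|p^+-p^-\|_{L^2}$, because $p^\pm\ge1/2$. This proves (ii).

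Since $\nu$ has mass zero, the integral in (iii) equals $\varepsilon\int\gamma(t'+u\theta)\,\nu(du)$. For $|u|\le2t_0$ we have $|\gamma(t'+u\theta)-\gamma(t')|\le3t_0\theta\gamma'(0)\le\theta\gamma'(0)$. By \eqref{eq:nu}, the integral in (iii) is at least $\varepsilon\theta\{\gamma'(t')-\eta\gamma'(0)\}\ge\varepsilon\theta\gamma'(0)/4$. \qed

\medskip
We use Le Cam's two-point bound in the following form. Suppose that two laws of one subject's data are within Hellinger distance $1/(4\sqrt n)$. Then the laws of the whole sample are within total variation distance $1/4$. Under one of the two laws, any estimator errs by at least half the difference between the parameters, with probability at least $3/8$.

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.}
Fix $H$, and put $\theta=\Lambda_n/(2\sqrt n)$. By Definition~\ref{def:index} and homogeneity,
\[
2\theta\tr Q\le\beta(Q)+n^{-1/2}\|Q\|\qquad\text{for all symmetric }Q .
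\]
The right side is the support function of the compact convex set
\[
\Big\{\sum_kD_k+R':\ D_k=P_kD_kP_k,\ \sum_k\|D_k\|\le1,\ \|R'\|\le n^{-1/2}\Big\},
\]
where all matrices are symmetric. Hence $2\theta I$ belongs to this set. In particular $2\theta\sqrt T\le2$, so $\theta\le T^{-1/2}$.

Choose the representation of $2\theta I$ with the least Euclidean norm, which is a measurable function of $H$. Divide it by $2$, and split each $D_k$ into its positive and negative parts. The two parts have ranges in $L_k$, and their norms sum to at most $\sqrt2\|D_k\|$. After normalizing them, we obtain the hypothesis of Lemma~\ref{lem:priors} with $\|R\|\le n^{-1/2}$. Take $m\le C\log n$ such that $\eta\le1/(4\sqrt n)$.

Choose $a$ with $\tE[\mathbb I(A=a)\Lambda_n]\ge\tE[\Lambda_n]/2$. For subjects with $A=a$, draw $(t,f)$ from $\Pi^\pm$, conditionally on $(W,A,M,H)$. For the other subjects, set $(t,f)=(0,0)$. Both resulting laws belong to $\cP$. Since $\varepsilon\le1/16$, the laws of one subject's data are within Hellinger distance $1/(4\sqrt n)$.

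On $\{A=a\}$, the weight $\omega_{10}-\omega_{00}$ has constant sign, and its absolute value is at least $c_0$. By \eqref{eq:psi} and Lemma~\ref{lem:priors}(iii), the two values of $\tau$ differ by at least
\[
\frac{c_0\varepsilon\gamma'(0)}{4}\,\tE[\mathbb I(A=a)\theta]\ge\frac{c\,\tE[\Lambda_n]}{\sqrt n\log^2n}.
\]
Le Cam's bound gives the theorem. \qed

\medskip
\textbf{Proof of Corollary~\ref{cor:dich}.}
If $I\notin\cS$, each entry of $X^\top Q^*X$ is conditionally unbiased, with conditional variance at most $C(\|Q^*\|^2+\|Q^*F\|^2)$. The weights are bounded, so the first claim follows. If $I\in\cS$, write $I=\sum_kD_k$ with $D_k=P_kD_kP_k$. Every filter then satisfies $1=\sum_k\langle D_k,P_kQP_k\rangle\le\beta(Q)\sum_k\|D_k\|$. Thus $\Lambda_n/\sqrt n$ is bounded away from zero, and Theorem~\ref{thm:lower} applies. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:spike}.}
Apply Lemma~\ref{lem:priors} with $\theta=a_i=1/T$ and $R=0$, where $B_i$ is the projection onto the $i$th coordinate. Take $m\le C\log(ns)$ such that $\eta\le1/(4s\sqrt n)$. For treated subjects, let $(t,f)$ be the sum of $s$ independent draws from $\Pi^+$, or of $s$ independent draws from $\Pi^-$. For the other subjects, set $(t,f)=(0,0)$. Then $t\le t_0$ and $f$ has at most $s$ nonzero coordinates, so both laws belong to $\cP$.

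Change the draws from $\Pi^-$ to $\Pi^+$ one at a time. At each change, let $(t',f')$ be the sum of the other draws. Its effect on $y$ is to add an independent vector with conditional law $N(f',t'I)$, which cannot increase the Hellinger distance. The total distance is therefore at most $2s\varepsilon\eta\le1/(4\sqrt n)$. By Lemma~\ref{lem:priors}(iii), each change increases $\tau$ by at least $\varepsilon\gamma'(0)/(4T)$. Sum over the $s$ changes and apply Le Cam's bound. \qed

\subsection{Accuracy of the derived outcome}
\label{app:upper}

We use the standard tail bounds for Gaussian linear and quadratic forms. Let $B$ be a fixed matrix with $T$ columns, let $Q$ be a fixed symmetric matrix, and let $x\ge1$. Each of the inequalities
\begin{equation}\label{eq:tails}
\|BE\|\le C\sqrt x\,\|B\|,\qquad \|E^\top QE-\tr(Q)\Sigma\|\le Cx\|Q\|
\end{equation}
fails with probability at most $e^{-x}$. We say that a nonnegative random variable has \emph{scale} $\kappa$ if it exceeds $\kappa x$ with probability at most $e^{-x}$ for all $x\ge1$. If $U$ has a sufficiently small scale $\kappa$, then $\tE e^{4U}\le2$ and $\tE[Ue^U]\le C\kappa$.

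\medskip
\textbf{Proof of Lemma~\ref{lem:poly}.}
Give weight $2$ to the entries of $S$ and weight $1$ to those of $Z$. Let $\mathcal V$ be the finite-dimensional space of polynomials of weighted degree at most $2m$. It contains $g_m$ and is closed under differentiation. It is also preserved by $\cT_Q$. Indeed, the substitution in \eqref{eq:T} turns a monomial of weight $i$ into a homogeneous polynomial of degree $i$ in $(Z,E)$, and Gaussian moments of $E$ of order $2j$ are homogeneous of degree $j$ in $\Sigma$.

For $w\in(0,1]$, define
\[
\cD=\cK\times\{Z:\|Z\|\le w\},\qquad |(S,Z)|=\|S\|+\|Z\|/w,\qquad \|h\|_\cD=\max_\cD|h| .
\]
For $z,z'\in\cD$ and $h\in\mathcal V$, Markov's inequality on the segment from $z$ to $z'$ gives $|\partial_{z'-z}h(z)|\le8m^2\|h\|_\cD$. Subtracting two such derivatives bounds $|\partial_{z'-z''}h(z)|$ by $16m^2\|h\|_\cD$ for all $z,z',z''\in\cD$. The set $\cD$ contains a $|\cdot|$-ball of radius $\min\{1,(\sigma_+-\sigma_-)/2\}$. Therefore, for every direction $\xi$,
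\[
\|\partial_\xi h\|_\cD\le\Gamma|\xi|\,\|h\|_\cD,\qquad \Gamma=Cm^2\ge1,
\]
where $C$ does not depend on $T$ or $w$. Iterating this bound in Taylor's formula gives, for $z\in\cD$ and arbitrary $\xi,\xi'$,
\begin{equation}\label{eq:markov}
|h(z+\xi)|\le e^{\Gamma|\xi|}\|h\|_\cD,\qquad
|h(z+\xi)-h(z+\xi')|\le\Gamma|\xi-\xi'|\,e^{\Gamma(|\xi|+|\xi'|)}\|h\|_\cD .
\end{equation}
The second inequality is the first one applied to $\partial_{\xi-\xi'}h$ along a segment.

Set $w=c_1/\Gamma$ for a small constant $c_1$, and assume that $\|Q\|\le w^2$. At $z=(\Sigma,Z)\in\cD$ we have $\cT_Qh(z)=\tE h(z+\xi_Q)$, where
\[
\xi_Q=(Z^\top E+E^\top Z+E^\top QE-\Sigma,\ QE).
\]
By \eqref{eq:tails} and $\tr Q=1$, the variable $\Gamma|\xi_Q|$ has scale $C\Gamma(w+\|Q\|/w)\le2Cc_1$. If $c_1$ is small enough, \eqref{eq:markov} gives $\|(\cT_Q-\Id)h\|_\cD\le\frac12\|h\|_\cD$. Hence the series converges to $h_Q=\cT_Q^{-1}g_m\in\mathcal V$.

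The equality $\cT_Qh_Q=g_m$ is an identity of polynomials, so it holds for every $Z$. If $F^\top QF=0$, then $(X^\top QX,QX)$ is exactly the argument of $h$ in \eqref{eq:T} with $Z=QF$. This proves the lemma. \qed

\medskip
The same argument gives two bounds that are needed next. Let $Q$ and $Q'$ be filters of norm at most $w^2$. Since $\tr(Q-Q')=0$, the variable $|\xi_Q-\xi_{Q'}|$ has scale $C\|Q-Q'\|/w$. By \eqref{eq:markov} and the Cauchy--Schwarz inequality, $\cT_Q-\cT_{Q'}$ has operator norm at most $C\Gamma\|Q-Q'\|/w$ on $\mathcal V$. Both inverses have norm at most $2$, so
\begin{equation}\label{eq:hlip}
\|h_Q\|_\cD\le C,\qquad \|h_Q-h_{Q'}\|_\cD\le Cm^4\|Q-Q'\| .
\end{equation}

\medskip
\textbf{Proof of Theorem~\ref{thm:upper}.}
First suppose that $\ell^6v\le c$. Note that $\beta\le v$ and $\Gamma/w\le C\ell^4$. Since $|\tr(P_kQ)|\le\sqrt{r_k}\,\beta$ and $r_k\le T/3$,
\[
\tr Q_k=1,\qquad P_kQ_kP_k=0,\qquad \|Q_k-Q\|\le2\beta,\qquad\|Q_k\|\le3v\le w^2 .
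\]
Let $k$ be a correct pipeline. We will use \eqref{eq:tails} for $O(K)$ matrices, with $x$ equal to a large multiple of $\ell$. Call the intersection of these events the \emph{good event}. Its complement has probability at most $(nJ)^{-4}$.

\emph{Part 1: the outcome of the correct pipeline is unbiased.} Put $E'=(I-P_k)E$, which is independent of $P_kX$. For $B\in\tR^{T\times d}$ with columns in $L_k$, let
\[
\phi(B)=\tE\,h_{Q_k}\big((B+E')^\top Q_k(B+E'),\ Q_k(B+E')\big).
\]
This is a polynomial in $B$. By Lemma~\ref{lem:poly}, $\tE\phi(B+P_kE)=g_m(\Sigma)$ for all such $B$. Gaussian convolution preserves the leading homogeneous part of a polynomial, so $\phi\equiv g_m(\Sigma)$.

Now $X_k=B+E'$, where $B$ is a function of $P_kX$ with columns in $L_k$. By construction, $\|Q_kB\|\le C_0v\sqrt\ell$. It follows that $\tE[\hat Y_k\mid P_kX]=g_m(\Sigma)$.

For any pipeline $k'$, put $\zeta_{k'}=(X_{k'}^\top Q_{k'}X_{k'}-\Sigma,\ Q_{k'}X_{k'})$. Since $B^\top Q_kB=0$,
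\[
\zeta_k=\big((Q_kB)^\top E'+E'^\top Q_kB+E'^\top Q_kE'-\Sigma,\ \ Q_kB+Q_kE'\big).
\]
The matrix $(I-P_k)Q_k(I-P_k)$ has trace one. Applying \eqref{eq:tails} conditionally on $B$, we see that $\Gamma|\zeta_k|$ has scale $C\ell^{9/2}v$. By \eqref{eq:markov} and \eqref{eq:hlip}, $\tE\hat Y_k^2\le C$ and $\tE|\hat Y_k-h_{Q_k}(\Sigma,0)|\le C\ell^{9/2}v$. The latter also bounds $|g_m(\Sigma)-h_{Q_k}(\Sigma,0)|$, because $\tE\hat Y_k=g_m(\Sigma)$. Hence, on the good event,
\begin{equation}\label{eq:true}
\Gamma|\zeta_k|\le1,\qquad|\hat Y_k-g_m(\Sigma)|\le C\ell^6v .
\end{equation}

\emph{Part 2: a wrong pipeline is selected only if it is close.} We have $\|N_{kk'}\|\le22$, and $\|O_{kk'}\|_\op\le(1-\rho^2)^{-1/2}$ by Assumption~\ref{as:sep}. Thus $\|\tilde N_{kk'}\|\le C$. The rank of $\tilde N_{kk'}$ is at most $T/3\le\tr P^\perp_{kk'}$, so $\|G_{kk'}\|\le2\|\tilde N_{kk'}\|\le C$. The matrix $G_{kk'}$ has trace zero and vanishes on $L_{k'}$. These facts hold for every ordered pair of pipelines.

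For $k'\ne k$, put $u_{k'}=\tr(F^\top N_{kk'}F)$. Since the columns of $F$ lie in $L_k$, we have $G_{kk'}F=\tilde N_{kk'}F$ and $O_{kk'}F=F$. Therefore
\[
G_{k'k}F=0,\qquad \tr(F^\top G_{kk'}F)=u_{k'},\qquad \|G_{kk'}F\|^2\le\|\tilde N_{kk'}\|_\op\,u_{k'}\le Cu_{k'} .
\]
On the good event it follows that, for all $k'\ne k$,
\[
\tr(X^\top G_{k'k}X)\le C\ell,\qquad \tr(X^\top G_{kk'}X)\ge u_{k'}-C\sqrt{\ell u_{k'}}-C\ell .
\]
The first inequality bounds the selection criterion at $k$ by $C\ell$. If $\hat k=k'\ne k$, the second then gives $u_{k'}\le C_2\ell$, where $C_2$ does not depend on $C_0$. Call $k'$ \emph{close} if $u_{k'}\le C_2\ell$. This property does not depend on $E$.

\emph{Part 3: close pipelines give nearly the same outcome.} Let $k'$ be close, and put $\Delta=Q_{k'}-Q_k$. Then $\tr\Delta=0$ and $\|\Delta\|\le4\beta$. The definition of $N_{kk'}$ gives
\begin{gather*}
\|Q_kP_kF\|^2+\|Q_{k'}P_{k'}F\|^2\le C_2v^2\ell,\\
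\|F^\top\Delta F\|\le\tr(F^\top|\Delta|F)\le C_2\beta\ell,\qquad
\|\Delta F\|^2\le\|\Delta\|_\op\tr(F^\top|\Delta|F)\le4C_2\beta^2\ell .
\end{gather*}
By the first line and \eqref{eq:tails}, we have $X_k=X_{k'}=X$ on the good event, provided that $C_0$ is large enough. By the second line and \eqref{eq:tails}, we also have $\|X^\top\Delta X\|+\|\Delta X\|\le C\beta\ell$ there. Hence $\Gamma|\zeta_{k'}-\zeta_k|\le C\ell^5\beta\le1$. With $z=(\Sigma,0)$, the bounds \eqref{eq:markov}, \eqref{eq:hlip} and \eqref{eq:true} yield
\[
|\hat Y_{k'}-\hat Y_k|\le|h_{Q_{k'}}(z+\zeta_{k'})-h_{Q_{k'}}(z+\zeta_k)|+|(h_{Q_{k'}}-h_{Q_k})(z+\zeta_k)|\le C\ell^5\beta .
\]

\emph{Part 4: conclusion.} On the good event, $|\hat Y_{\hat k}-\hat Y_k|\le C\ell^5\beta$, and so $|\hat Y_{\hat k}-g(\Sigma)|\le C\ell^6v+n^{-2}$. For large $C_1$ the truncation is inactive there. This proves the second claim. The Cauchy--Schwarz inequality on the complement of the good event gives
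\[
|\tE\hat Y-g_m(\Sigma)|\le\tE|\hat Y-\hat Y_k|\le C\ell^5\beta+C(1+\ell^6v)(nJ)^{-2},
\]
which proves the first claim.

Finally, let $g$ be linear and $v$ arbitrary. Then $\hat Y_{k'}=g(X_{k'}^\top Q_{k'}X_{k'})$, so \eqref{eq:markov} and \eqref{eq:hlip} are not needed. Part 1, with \eqref{eq:quad} in place of Lemma~\ref{lem:poly}, shows that $\hat Y_k$ is unbiased and that $|\hat Y_k-g(\Sigma)|$ has scale $Cv\sqrt\ell$. Parts 2 and 3 show that $|\hat Y_{\hat k}-\hat Y_k|\le C\beta\ell$ on the good event. Part 4 is unchanged. \qed

\subsection{Comparison with the oracle}
\label{app:oracle}

\textbf{Proof of Theorem~\ref{thm:oracle} and Corollary~\ref{cor:main}.}
The difference between the two estimators is $\tP_n[\hat\omega_{aa'}(\hat Y_j-Y_j)]$. The chosen filter has $v\le\bar\Lambda$ and $\beta\le\bar\Lambda/\sqrt n$. Put $\delta=C\ell^6\bar\Lambda+n^{-1}$. By Theorem~\ref{thm:upper}, the conditional mean of $\hat Y_j-Y_j$ is at most $C\delta/\sqrt n$ in absolute value.

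Replace $\hat Y_j-Y_j$ by zero when its absolute value exceeds $\delta$. With probability at least $1-(nJ)^{-3}$, this changes no term for any subject or outcome. It changes each conditional mean by at most $C(1+\delta)(nJ)^{-4}\le C\delta/\sqrt n$.

Fix a fold and condition on the other folds. The modified summands in this fold are then independent and bounded by a constant times $\delta$. Their means are bounded by a constant times $\delta/\sqrt n$. Hoeffding's inequality and a union bound over $j$ show that the fold contributes $O_\tP\{\delta\sqrt{\log(2J)/n}\}$, uniformly in $j$. Summing over the folds proves the theorem.

Part (i) of the corollary follows because $\log(2J)\le\ell$ and $\log(2J)=o(n)$. Part (ii) follows from Theorem~\ref{thm:lower}. \qed

\subsection{Generic libraries}
\label{app:generic}

Let $D=T(T+1)/2$ and $q=r(r+1)/2$, so that $\alpha=Kq/D$. Let $U$ be uniformly distributed on the $T\times r$ matrices with orthonormal columns. Define $\Phi Q=U^\top QU$ on symmetric matrices, with adjoint $\Phi^*B=UBU^\top$. For the independent copy $\Phi_k$ associated with $L_k$, we have $\|\Phi_kQ\|=\|P_kQP_k\|$.

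We use two published inequalities. First, a $1$-Lipschitz function of $U$ deviates from its mean by more than $x$ with probability at most $2e^{-cTx^2}$ \citep[Chapter 5]{meckes2019}. The second is the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012}. Consider a sum of independent positive semidefinite operators in dimension at most $D$, each of norm at most $\varrho$. Suppose that the expected sum has its eigenvalues in $[\mu_-,\mu_+]$. Then the sum has an eigenvalue below $\mu_-/2$ with probability at most $De^{-\mu_-/(8\varrho)}$. For $x\ge e\mu_+$, it has an eigenvalue above $x$ with probability at most $D(e\mu_+/x)^{x/\varrho}$.

The traceless symmetric matrices form an irreducible representation under orthogonal conjugation. The operator $\tE\Phi^*\Phi$ commutes with conjugation, has trace $q$, and maps $I$ to $(r/T)I$. It therefore acts on traceless matrices as the scalar $\kappa=(q-r/T)/(D-1)\in[q/(2D),2q/D]$. Consequently,
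\begin{equation}\label{eq:second}
\frac{r(\tr Q)^2}{T^2}\le\tE\|\Phi Q\|^2\le\frac{r(\tr Q)^2}{T^2}+\frac{2q}D\|Q\|^2 .
\end{equation}

\begin{lemma}\label{lem:iso}
Let $\cM$ be a fixed positive semidefinite operator on symmetric $T\times T$ matrices, and put $\delta=C\{(r^2+\log T)/T\}^{1/2}$. With probability at least $1-T^{-5}$,
\[
\big\|\Phi\cM\Phi^*-D^{-1}\tr(\cM)\,\Id\big\|_\op\le\delta\|\cM\|_\op .
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:iso}.}
Assume that $\|\cM\|_\op=1$, and fix a symmetric $r\times r$ matrix $B$ with $\|B\|=1$. Write $UBU^\top=T^{-1}\tr(B)I+B_0$. The first term has squared norm at most $r/T$, so $1-r/T\le\|B_0\|^2\le1$. By invariance, $B_0$ has mean zero and a scalar covariance on the traceless matrices. Hence the mean of $\langle UBU^\top,\cM(UBU^\top)\rangle$ is within $Cr/T$ of $\tr(\cM)/D$.

This quadratic form is $4$-Lipschitz in $U$. Apply the concentration inequality at each point of a $1/4$-net of the unit sphere of matrices $B$, which can be chosen with at most $9^q$ points. The operator norm is at most twice the maximum over the net. \qed

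\medskip
\textbf{Proof of Theorem~\ref{thm:generic}.}
Constants may now depend on $\epsilon$, and $T$ is large. Note that $\delta$ decays as a power of $T$. For independent $U$ and $U'$ we have $\tE\|U^\top U'\|^2=r^2/T\to0$, and $\|U^\top U'\|$ is $1$-Lipschitz in $U$. Concentration and a union bound over pairs give Assumption~\ref{as:sep}.

(i). Let $\cM_k$ be the orthogonal projection onto $\bigcap_{i\le k}\ker\Phi_i$. Its trace is at least $D-kq\ge\epsilon D$. Put $R_k=\cM_kI$ and $z_k=\|R_k\|^2=\tr R_k$. Then $z_0=T$. If $z_K>0$, then $I\notin\cS$ and $\|Q^*\|^2=1/z_K$.

Write $\Phi=\Phi_{k+1}$. Call step $k+1$ \emph{regular} if
\[
\Phi\cM_k\Phi^*\succeq(\epsilon/2)\Id\qquad\text{and}\qquad\|\Phi R_k\|^2\le\epsilon z_k/4 .
\]
Conditionally on the earlier steps, apply Lemma~\ref{lem:iso} to $\cM_k$ and to the projection onto $R_k$. This shows that all $K$ steps are regular with probability at least $1-2KT^{-5}\to1$. At a regular step,
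\[
z_{k+1}=z_k-\big\langle\Phi R_k,(\Phi\cM_k\Phi^*)^{-1}\Phi R_k\big\rangle\ge z_k-\frac2\epsilon\|\Phi R_k\|^2\ge\frac{z_k}2,
\]
and therefore
\[
\frac1{z_{k+1}}\le\frac1{z_k}+\frac{4\|\Phi R_k\|^2}{\epsilon z_k^2}.
\]
Let $y_k$ be the integral of $1/z_k$ over the event that the first $k$ steps are regular. By \eqref{eq:second},
\[
y_{k+1}\le\Big(1+\frac{8q}{\epsilon D}\Big)y_k+\frac{4r}{\epsilon T^2},\qquad\text{so}\qquad
y_K\le e^{8/\epsilon}\Big(\frac1T+\frac{4Kr}{\epsilon T^2}\Big).
\]
Since $Kr/T^2\le2/r$, Markov's inequality proves (i).

(ii). The upper bound is \eqref{eq:trivial}. For the lower bound we use the first $K_1=\lceil(1+\epsilon/3)D/q\rceil$ pipelines and the next $K_2=\lceil\epsilon D/(3q)\rceil$. For large $T$, $K_1+K_2\le\min\{K,2D/q\}$.

Let $\Xi=(q/D)^{1/2}(\tE\Phi^*\Phi)^{-1/2}$ and $\Psi_k=\Phi_k\Xi$, so that $\tE\Psi_k^*\Psi_k=(q/D)\Id$. All eigenvalues of $\Xi^2$ are at most $2$, and all but one are at least $1/2$. Apply Lemma~\ref{lem:iso} to $\Xi\cM\Xi$. For fixed $\cM$, with probability at least $1-T^{-5}$,
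\begin{equation}\label{eq:white}
\Big(\frac{\tr\cM}{2D}-3\delta\|\cM\|_\op\Big)\Id\preceq\Psi_k\cM\Psi_k^*\preceq\Big(\frac{2\tr\cM}D+3\delta\|\cM\|_\op\Big)\Id .
\end{equation}

\emph{The first group leaves few small eigenvalues.} Put $\cA_k=\sum_{i\le k}\Psi_i^*\Psi_i$, $\cA=\cA_{K_1}$ and $\lambda=(\log T)^{-12/\epsilon}$. The numbers $x_k=D^{-1}\tr(\cA_k+\lambda\Id)^{-1}$ are nonincreasing in $k$. Since $3\delta\le\lambda$, \eqref{eq:white} shows that with probability tending to one, for all $k<K_1$,
\[
\frac{\det(\cA_{k+1}+\lambda\Id)}{\det(\cA_k+\lambda\Id)}=\det\big\{\Id+\Psi_{k+1}(\cA_k+\lambda\Id)^{-1}\Psi_{k+1}^*\big\}\ge(x_{K_1}/2)^q .
\]
On the other hand, $\tr\cA\le2K_1q\le4D$. The arithmetic--geometric mean inequality gives $\det(\Id+\cA/\lambda)\le(5/\lambda)^D$. Multiplying the displayed bounds over $k$, we obtain
\[
x_{K_1}\le2(5/\lambda)^{1/(1+\epsilon/3)} .
\]
Let $\cM$ be the projection onto the eigenvectors of $\cA$ with eigenvalues below $\lambda$. Then
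\[
\tr\cM\le2\lambda x_{K_1}D\le20\lambda^{\epsilon/(3+\epsilon)}D\le D/\log^2T .
\]

\emph{The second group controls the remaining directions.} Condition on the first group, and let $\cA'$ be the sum of $\Psi_k^*\Psi_k$ over the second. By \eqref{eq:white},
\[
\|\cM\Psi_k^*\Psi_k\cM\|_\op=\|\Psi_k\cM\Psi_k^*\|_\op\le3/\log^2T,
\]
except with probability $T^{-5}$. Replace the summands that violate this bound by zero. The expectation of the resulting sum is at least $(\epsilon/3-2K_2T^{-5})\cM\succeq(\epsilon/4)\cM$. Apply the lower Chernoff bound to this sum on the range of $\cM$. Apply the upper Chernoff bound to $\cA'$, with $\varrho=2$ and $\mu_+=1$. With probability tending to one,
\[
\cM\cA'\cM\succeq(\epsilon/8)\cM,\qquad\|\cA'\|_\op\le C\log T .
\]

For any symmetric $B$, write $B_1=\cM B$ and $B_2=B-B_1$. Then
\[
\lambda\|B_2\|^2\le\langle B,\cA B\rangle,\qquad
\frac\epsilon8\|B_1\|^2\le\langle B_1,\cA'B_1\rangle\le2\langle B,\cA'B\rangle+C\log T\,\|B_2\|^2 .
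\]
Hence $\|B\|^2\le(\log T)^C\langle B,(\cA+\cA')B\rangle$ for all $B$ simultaneously. Take $B=\Xi^{-1}Q$ for any filter $Q$. By \eqref{eq:second},
\[
\frac Dq\cdot\frac r{T^2}\le\|B\|^2\le(\log T)^C\sum_{k\le K_1+K_2}\|\Phi_kQ\|^2\le(\log T)^C\,\frac{2D}q\,\beta(Q)^2 .
\]
Thus $\beta(Q)\ge\sqrt r/\{T(\log T)^{C_\epsilon}\}$ for every filter, which gives the lower bound on $\Lambda_n$. In particular no filter has $\beta(Q)=0$, so $I\in\cS$ by Theorem~\ref{thm:exist}(i). \qed

\end{document}
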